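# A short proof of the spectral detection bound for Boolean regulatory networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The controlling nodes of a Boolean network can be found from noisy state transitions by thresholding estimated Fourier coefficients. Schober, Kracht, Heckel and Bossert gave an explicit sample bound for this method. They also showed that coefficients of order at most ⌈2k/3⌉ suffice for a function with k essential variables, provided its restrictions are unbalanced or have low average sensitivity. We give a short proof of both parts of this guarantee from first principles. For the order of the coefficients, one nonnegative sum replaces a theorem on correlation immunity, a separate argument for balanced functions, and a recursion over restrictions. The same sum improves ⌈2k/3⌉ to ⌈k/2⌉, which is optimal. The sample bound follows, with its original constants, from Markov's inequality and two comparisons of power series.

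## 1 Introduction

In a Boolean model of gene regulation, each of n nodes is updated by a function of at most k nodes. Recovering the network from observations requires finding these controlling nodes, and trying all candidate sets takes roughly $n^k$ steps.

Spectral methods can be faster. Linial et al. [1] introduced learning by estimation of low-order Fourier coefficients, and Bshouty et al. [2] treated noisy inputs. Mossel et al. [3] applied the approach to functions with few essential variables. Arpe and Reischuk [4] studied the noisy problem for *τ-low* functions, in which every essential variable occurs in a nonzero coefficient of order at most τ.

Building on [4], Schober et al. [5] obtained a detection guarantee with two parts.

- **Number of samples** [5, Theorem 2]. For a τ-low function and noise rate at most ε, thresholding succeeds with probability at least 1 − δ from $2\cdot 2^{2k}(1-2\varepsilon)^{-2\tau-2}\ln(2n^\tau/\delta)$ samples.
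- **Order of the coefficients** [5, Proposition 2]. One may take τ = ⌈2k/3⌉ if every restriction to k′ ≥ 2 variables is unbalanced or has average sensitivity at most 2k′/3.

The first part is derived there from the unbiasedness of the estimator [2] and Hoeffding's inequality [6]. The second takes most of the work. The correlation immunity bound of [3] supplies a low-order coefficient for unbalanced functions, and a second argument does so for balanced functions of low sensitivity. Since one coefficient need not contain all essential variables, a recursion over restrictions is then used to reach the others.

None of these three steps is needed. The hypothesis for k′ = 2 says that no restriction is a parity of two variables. As a result, the part of the function that contains a given variable cannot change sign when another variable is flipped. Summing over these flips produces a coefficient of order at most ⌈k/2⌉ containing the given variable.

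Both ingredients have precedents. Couceiro et al. [7, Corollary 10] observed that excluding parities is equivalent to this sign condition, and called such functions *locally monotone*. Evaluating a nonnegative sum over neighboring points in the Fourier domain is the method behind the bound of Friedman [8] and Bierbrauer [9] for orthogonal arrays; see also Potapov [10]. The contribution here is to recognize the class of [5] as the locally monotone functions and to apply that method to their derivatives. We know of no earlier statement of the resulting bound ⌈k/2⌉.

For the number of samples, the simplification is more modest. The method is still Chernoff's exponential moment argument [11], but the general inequality of [6] is unnecessary. The observations are signs, and their mean is either zero or at least twice the threshold in absolute value. Each case takes one line.

Section 2 fixes the model and the classes of functions. The two parts are proved in Sections 3.2 and 3.3. Section 3.4, which the proof does not use, shows that ⌈k/2⌉ cannot be lowered.

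## 2 Networks and the inference problem

### 2.1 Boolean networks

A Boolean network assigns to each node a function $f:\{-1,+1\}^n\to\{-1,+1\}$, which gives the next state of that node in terms of the current state of the network. The nodes can be treated separately, so a single function f is considered.

Let $[n]=\{1,\dots,n\}$, and let $\mathbf x^i$ denote $\mathbf x$ with coordinate i negated. Variable i is *essential* if $f(\mathbf x)\ne f(\mathbf x^i)$ for some $\mathbf x$. The essential variables are the controlling nodes, and their set is denoted by var(f). If $|\mathrm{var}(f)|\le k$, then f is an *(n, k)-junta*.

### 2.2 Noisy samples

Let $\mathbf X$ be uniform on $\{-1,+1\}^n$. Let $\xi_0,\dots,\xi_n$ be random signs, independent of each other and of $\mathbf X$, with

$$\Pr\{\xi_i=-1\}=\varepsilon_i\le\varepsilon<\tfrac12 .$$

A *sample* is the pair $(\mathbf X',Y')$ with $X_i'=\xi_iX_i$ and $Y'=\xi_0f(\mathbf X)$. The task is to find var(f) from m independent samples $(\mathbf X'_l,Y'_l)$. Only the upper bound ε on the noise rates has to be known. In [5], all $\varepsilon_i$ are equal.

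### 2.3 Classes of functions

A *restriction* of f is obtained by fixing some of its variables, possibly none. A function is *unbalanced* if its mean is nonzero. Its *influences* and *average sensitivity* are

$$\mathrm I_i(f)=\Pr\{f(\mathbf X)\ne f(\mathbf X^i)\},\qquad \mathrm{as}(f)=\sum_i\mathrm I_i(f).$$

The hypothesis of [5, Proposition 2] is the following.

**(R)** Every restriction of f to k′ ≥ 2 of its essential variables is unbalanced or has average sensitivity at most 2k′/3.

Call f *parity-free* if none of its restrictions to two variables equals $\pm x_ix_j$. The functions $\pm x_ix_j$ are balanced and have average sensitivity 2 > 4/3. Hence **(R) implies that f is parity-free**, and this is the only consequence of (R) that will be used.ᵃ

The other class considered in [5] consists of the *unate* functions, which are nondecreasing or nonincreasing in each variable.

## 3 Finding the essential variables

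### 3.1 Fourier coefficients

The functions $\chi_U(\mathbf x)=\prod_{i\in U}x_i$, for $U\subseteq[n]$, form an orthonormal basis under the uniform distribution. Thus

$$f=\sum_U\hat f(U)\chi_U,\qquad \hat f(U)=\mathbb E\{f(\mathbf X)\chi_U(\mathbf X)\}.$$

For an (n, k)-junta and a nonempty set U,

$$\hat f(U)\neq0\quad\Longrightarrow\quad U\subseteq\mathrm{var}(f)\ \text{ and }\ |\hat f(U)|\ge 2^{1-k}. \tag{1}$$

Indeed, if U contains an inessential variable i, the contributions of $\mathbf x$ and $\mathbf x^i$ cancel. Otherwise $\hat f(U)$ is an average of $2^{|\mathrm{var}(f)|}$ signs, whose sum is an even integer.

**Definition 1** ([4]). *A function f is τ-low if every $i\in\mathrm{var}(f)$ belongs to a set U with $|U|\le\tau$ and $\hat f(U)\ne0$.*

### 3.2 Spectral properties of parity-free functions

**Proposition 1.** *A parity-free function with k essential variables is ⌈k/2⌉-low. In particular, a function with k essential variables that satisfies (R) is ⌈2k/3⌉-low.*

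*Proof.* Discard the inessential variables, so that n = k. Fix a variable i and put

$$g(\mathbf x)=\frac{f(\mathbf x)-f(\mathbf x^i)}2=\sum_{U\ni i}\hat f(U)\chi_U(\mathbf x).$$

Thus $g(\mathbf x)$ equals $f(\mathbf x)$ if flipping i changes f, and is zero otherwise.

For $j\ne i$ we have $g(\mathbf x)g(\mathbf x^j)\ge0$. A negative product would mean

$$f(\mathbf x)=-f(\mathbf x^i)=-f(\mathbf x^j)=f\big((\mathbf x^j)^i\big),$$

which is a restriction $\pm x_ix_j$.

Let $U\ni i$. Among the k − 1 flips $j\neq i$, exactly $|U|-1$ negate $\chi_U$, and the other $k-|U|$ preserve it. By orthonormality,

$$0\le\sum_{j\ne i}\mathbb E\{g(\mathbf X)g(\mathbf X^j)\}=\sum_{U\ni i}\big(k+1-2|U|\big)\,\hat f(U)^2. \tag{2}$$

Since i is essential, the coefficients on the right are not all zero. At least one nonzero coefficient must therefore have $k+1-2|U|\ge0$, that is, $|U|\le\lceil k/2\rceil$. □

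The same g gives the known fact that unate functions are 1-low. If f is unate and i is essential, then $x_ig(\mathbf x)$ never changes sign and is not identically zero. Its mean $\hat f(\{i\})$ is therefore nonzero.

### 3.3 The thresholding algorithm

The following is the algorithm τ-NOISY-FOURIER$_d$ of [5] with d = k. Its normalizing factor has been moved into the threshold.

**Algorithm 1.**

1. For each $U\subseteq[n]$ with $1\le|U|\le\tau$, compute
$$S_U=\sum_{l=1}^mY_l'\,\chi_U(\mathbf X_l'),\qquad t_U=2^{-k}(1-2\varepsilon)^{|U|+1}.$$
2. Accept U if $|S_U|\ge m\,t_U$.
3. Return the union of the accepted sets.

**Theorem 1** ([5, Theorem 2]). *Suppose that the (n, k)-junta f is τ-low, that 0 < δ < 1, and that*

$$m\ge 2\cdot2^{2k}(1-2\varepsilon)^{-2\tau-2}\ln\frac{2n^\tau}{\delta}. \tag{3}$$

*With probability at least 1 − δ, Algorithm 1 returns exactly var(f).*

*Proof.* By (1) and lowness, the output is correct if, among the tested sets, exactly those with $\hat f(U)\ne0$ are accepted. Fix a tested set U, and write $S=S_U$ and $t=t_U$. The terms of S are independent copies of the sign

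$$Z=f(\mathbf X)\chi_U(\mathbf X)\prod_{i\in U\cup\{0\}}\xi_i,\qquad\text{with mean}\qquad \mu=\hat f(U)\prod_{i\in U\cup\{0\}}(1-2\varepsilon_i).$$

The test depends only on |S|, so after negating all terms if necessary we may assume μ ≥ 0. Since $e^{-tZ}=\cosh t-Z\sinh t$, Markov's inequality applied to $e^{-tS}$ gives, for every real a,

$$\Pr\{S\le a\}\le e^{ta}(\cosh t-\mu\sinh t)^m. \tag{4}$$

*If $\hat f(U)=0$*, then μ = 0 and S is symmetric. As $(2j)!\ge2^jj!$, we have $\cosh t\le e^{t^2/2}$. By (4) with $a=-mt$, the set U is accepted with probability at most $2e^{-mt^2/2}$.

*If $\hat f(U)\ne0$*, then μ ≥ 2t by (1), and

$$\cosh t-2t\sinh t=1-\sum_{j\ge1}\frac{4j-1}{(2j)!}\,t^{2j}\le1-\tfrac32t^2\le e^{-3t^2/2}.$$

By (4) with $a=mt$, the set U is rejected with probability at most $e^{-mt^2/2}$.

In both cases, (3) bounds the probability of a wrong decision by $\delta/n^\tau$. At most $n^\tau$ sets are tested, because each is the set of entries of a tuple in $[n]^\tau$. The union bound completes the proof. □

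Together with Section 3.2, this gives the guarantee for both classes of [5].

**Corollary 1.** *Let f be an (n, k)-junta, and let m satisfy (3). Algorithm 1 returns var(f) with probability at least 1 − δ in each of the following cases:*

- *f satisfies (R) and τ ≥ ⌈k/2⌉, which includes τ = ⌈2k/3⌉;*
- *f is unate and τ ≥ 1.*

### 3.4 Optimality of the order

The next proposition shows that nothing was lost by using (R) only for two variables.

**Proposition 2.** *Every parity-free function satisfies (R). For each k ≥ 3, some parity-free function with exactly k essential variables is not (⌈k/2⌉ − 1)-low.*

*Proof.* Let h be a restriction of a parity-free function to k′ ≥ 2 variables. Around any two-dimensional face of the cube, h changes sign an even number of times. Four changes would give a parity, so there are at most two. Averaging over the faces in directions i and j gives $\mathrm I_i(h)+\mathrm I_j(h)\le1$. Summing over all pairs gives $\mathrm{as}(h)\le k'/2$, so (R) holds.

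For the second claim, first let k = 2r + 1 and defineᵇ

$$p(\mathbf y)=\prod_{j=1}^r\frac{y_{2j-1}-y_{2j}}2,\qquad f(x,\mathbf y)=\operatorname{sgn}\Big(x\,p(\mathbf y)+\sum_{j=1}^{2r}y_j\Big),$$

where sgn(0) = +1. The values of p lie in {−1, 0, 1}. Raising one $y_j$ increases the sum by 2 and changes $x\,p(\mathbf y)$ by at most 2. Hence f is nondecreasing in every variable other than x. A parity of two variables is nondecreasing in neither of them, so f is parity-free.

If $p(\mathbf y)=0$, then $f(x,\mathbf y)$ does not depend on x. Otherwise $\sum_j y_j=0$ and $f(x,\mathbf y)=x\,p(\mathbf y)$. The part of the Fourier expansion containing x is therefore exactly $x\,p(\mathbf y)$. All k variables occur in it, so all are essential, and each of its monomials has degree r + 1 = ⌈k/2⌉.

For k = 2r + 2, take $\min\{f(x,\mathbf y),z\}$ with a new variable z. This function is again nondecreasing in every variable other than x, and hence parity-free. The part containing x is $x\,p(\mathbf y)(1+z)/2$. It involves all k variables, and its lowest degree is r + 1 = ⌈k/2⌉. □

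## 4 Conclusion

The detection guarantee of Schober et al. follows from the two inequalities (2) and (4). Their condition on balance and average sensitivity is equivalent to the absence of two-variable parities, and the worst-case order needed for this class is exactly ⌈k/2⌉. Their algorithm can therefore be run on this class with at most $n^{\lceil k/2\rceil}$ estimated coefficients per node in place of $n^{\lceil 2k/3\rceil}$, and with the correspondingly smaller sample bound (3). As in [5], the network states are assumed to be uniformly distributed.

## Endnotes

ᵃ It matters that (R) concerns restrictions and not only f itself. The function $\min\{z,\,x_1\cdots x_{k-1}\}$ is unbalanced, but $x_1$ occurs only in coefficients of order k − 1 and k.

ᵇ The product p is a standard eigenfunction of the hypercube with small support; see [12, Section 5.1].

## References

1. N Linial, Y Mansour, N Nisan, Constant depth circuits, Fourier transform, and learnability. J ACM **40**(3), 607–620 (1993)
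2. NH Bshouty, JC Jackson, C Tamon, Uniform-distribution attribute noise learnability. Inf Comput. **187**(2), 277–290 (2003)
3. E Mossel, R O'Donnell, RA Servedio, Learning functions of k relevant variables. J Comput Syst Sci. **69**(3), 421–434 (2004)
4. J Arpe, R Reischuk, Learning juntas in the presence of noise. Theor Comput Sci. **384**(1), 2–21 (2007)
5. S Schober, D Kracht, R Heckel, M Bossert, Detecting controlling nodes of boolean regulatory networks. EURASIP J Bioinform Syst Biol. **2011**, 6 (2011)
6. W Hoeffding, Probability inequalities for sums of bounded random variables. J Am Stat Assoc. **58**, 13–30 (1963)
7. M Couceiro, J-L Marichal, T Waldhauser, Locally monotone Boolean and pseudo-Boolean functions. arXiv:1107.1161
8. J Friedman, On the bit extraction problem, in *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 314–319 (1992)
9. J Bierbrauer, Bounds on orthogonal arrays and resilient functions. J Comb Des. **3**, 179–183 (1995)
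10. VN Potapov, On the connection between correlation-immune functions and perfect 2-colorings of the Boolean n-cube. arXiv:1101.3627
11. H Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann Math Stat. **23**(4), 493–507 (1952)
12. E Sotnikova, A Valyuzhenich, Minimum supports of eigenfunctions of graphs: a survey. arXiv:2102.11142
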